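\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\fc}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimax Regret of Context-Aware Model Predictive Control under Electricity Tariffs:\\ One, Two and Three Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Context-aware model predictive control (MPC) for microgrids turns language-model outputs into net-load forecasts through an affine last layer that is tuned online. Its regret guarantee concerns quadratic costs without constraints, but in operation it is used to lower an electricity bill with batteries of limited energy and power. We ask whether the best last layer in hindsight can still be matched in that setting, and show that the answer depends on the number of batteries. For lossless batteries, $q$ tunable weights and $T$ steps, the worst-case minimax regret is $\Theta(\sqrt{qT})$ with one battery, $\Theta(\sqrt{qT\log T})$ with two, and $\Theta(T)$ with three. With two batteries, the optimal rate requires overriding the MPC: every method that only retunes the layer can be forced into linear regret. The threshold comes from a sensitivity property of network flows. An MPC step for two batteries is nonexpansive in a hexagonal norm, whereas three batteries can be made to iterate the doubling map. These lower bounds hold for merit-order dispatch, a flat tariff and any prediction horizon of at least two steps. For a fixed three-battery plant with a daily tariff, linear regret persists under every continuous way of choosing among optimal plans.
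\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{atteries} in a microgrid are commonly dispatched by model predictive control (MPC). At each step, the controller forecasts generation minus load, computes the cheapest charging plan for that forecast, and applies its first move. Since the forecast matters only through this move, it is natural to train the forecaster on the cost that results.

Wu, Ai, Bartels and Li~\cite{wu} do this in \textsc{InstructMPC}. A large language model (LLM) reads schedules and logs, an affine last layer maps its logits to a forecast, and the layer is updated online. For unconstrained linear-quadratic control, they bound the regret against the best fixed layer by $O(\sqrt{T\log T})$. They then apply the architecture to the bill $\sum_t p_t\max(0,u_t)$ in a simulator of an installation with two batteries. They report savings, but give no guarantee for this objective.

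This paper asks what guarantee is possible. Under the bill, MPC solves a linear program with energy and power limits. Its closed-loop cost need not be convex in the layer, and the closed loop need not forget its past. We find that the attainable regret is governed by a quantity that plays no role in the quadratic rate, namely the number of batteries that share the bus. Table~\ref{tab:rates} gives the rates.

\paragraph{Online tuning of controllers}
For unconstrained systems with known quadratic costs, Foster and Simchowitz~\cite{fs} obtain polylogarithmic regret. Lin et al.~\cite{gaps} tune general parametric policies, including MPC. They obtain $O(\sqrt T)$ regret when the closed loop is contractive and a surrogate cost is convex, and both conditions can fail here. Another approach simulates every candidate policy and switches rarely between them. It appears for buffers in Geulen et al.~\cite{gvw}, for deterministic decision processes in Emek et al.~\cite{emek}, and for linear systems in Xu~\cite{xu}, and it gives $O(\sqrt{T\log N})$ regret against $N$ policies. Xu also treats infinite classes and, for unconstrained inputs, proves that the reduction is tight. Our algorithms use this reduction. The reduction does not tell how many essentially different policies a family of MPC forecasters contains, and that is what we determine.

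\paragraph{Learning and sensitivity in storage systems}
Task-based training of forecasters for battery scheduling is studied empirically in~\cite{donti,saleptsis}. Asgari and Neely~\cite{an} obtain minimax rates of order $\sqrt T$ for a leaky store, with disturbance-action policies as the benchmark. Angeli et al.~\cite{angeli} prove nonexpansiveness of a feedback law for discharging a storage fleet. Our sensitivity argument uses the path decomposition behind the ripple theorem of Granot and Veinott~\cite{gv}. Chaos in a three-buffer flow system, under a switching rule, was found by Chase et al.~\cite{chase}. To our knowledge, a dependence of regret rates on the number of batteries has not been observed before.

Our contributions are the following.
\begin{enumerate}
\item \textbf{One Battery.} Retuning the last layer achieves the optimal regret $O(\sqrt{qT})$, with no convexity in the parameter, no contraction and no logarithmic factor.
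\item \textbf{Two Batteries.} The optimal regret is $\Theta(\sqrt{qT\log T})$. It is attained by replaying simulated battery moves, and retuning alone cannot guarantee any sublinear rate.
\item \textbf{Three Batteries.} No causal controller guarantees sublinear regret, even against a layer with one tunable weight. On a suitable plant this holds for every continuous tie-breaking rule.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Minimax regret for fixed $k\ge2$ and $q\le\sqrt T$ under merit-order dispatch. Upper bounds hold for every plant of the given size, and lower bounds for one fixed plant.}
\label{tab:rates}
\begin{tabular}{ccc}
\toprule
Batteries & Retuning the layer & Any causal controller\\
\midrule
1 & $\Theta(\sqrt{qT})$ & $\Theta(\sqrt{qT})$\\
2 & $\Theta(T)$ & $\Theta(\sqrt{qT\log T})$\\
3 & $\Theta(T)$ & $\Theta(T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}

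We describe the plant, then the MPC, and then the learning problem. Throughout, $[T]\coloneqq\{0,\ldots,T-1\}$ and $v_+\coloneqq\max(0,v)$.

\subsection{Microgrid Model with Storage Limits}

A \emph{plant} consists of $n$ lossless storage units with capacities $E_i>0$, power limits $r_i>0$ and an initial state $x_0$. Put $E\coloneqq\sum_iE_i$ and $r\coloneqq\sum_ir_i$. At time $t$, the controller chooses the next state subject to
\begin{equation}\label{eq:limits}
x_{t+1}\in\mathcal X\coloneqq\prod_{i=1}^n[0,E_i],\qquad |x^{(i)}_{t+1}-x^{(i)}_t|\le r_i .
\end{equation}
Let $s_t\coloneqq\sum_ix_t^{(i)}$ be the stored energy and $a_t\coloneqq s_{t+1}-s_t$ the total charge. The net disturbance $w_t\in[-W,W]$, generation minus load, is then revealed, and the grid supplies $u_t=a_t-w_t$. Thus $s_{t+1}=s_t+u_t+w_t$, which is the energy balance of~\cite{wu}. For known prices $0<p_t\le\bar p$, the bill is
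\begin{equation}\label{eq:bill}
J\coloneqq\sum_{t\in[T]}p_t\,(a_t-w_t)_+ .
\end{equation}

\begin{remark}
In the linear model of~\cite{wu}, $u_t$ is chosen first and an unlimited battery absorbs the forecast error. A limited battery cannot always do so, and we therefore let the grid absorb the error.
\end{remark}

\subsection{MPC and Dispatch Rules}

Fix a prediction horizon $k$ and let $\mathcal T\coloneqq\min\{t+k-1,T-1\}$. Given the current state $x$ and a forecast $\hat w=(\hat w_t,\ldots,\hat w_{\mathcal T})$, MPC minimizes the planned bill
\begin{equation}\label{eq:mpc}
\sum_{\tau=t}^{\mathcal T}p_\tau\,(a_\tau-\hat w_\tau)_+
\end{equation}
over plans that start at $x$ and satisfy~\eqref{eq:limits}. The minimizer is often not unique.

\begin{definition}\label{def:rule}
A \emph{dispatch rule} is a family of maps $\pi_t(x,\hat w)$, each returning the next state of a minimizer of~\eqref{eq:mpc}. It is \emph{continuous} if every $\pi_t$ is. It is \emph{separable} if it selects a unique plan by minimizing first~\eqref{eq:mpc} and then, in order, finitely many secondary objectives of the following kind. Each is independent of $(x,\hat w)$ and is a sum of convex functions of single variables, a variable being one planned grid exchange, one move of one unit, or one level of one unit.
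\end{definition}

One separable rule minimizes the sum of squared moves. Another is the \emph{merit order}, which maximizes $x^{(1)}_{t+1}$, then $x^{(2)}_{t+1}$, and so on through all units and then through the later times. It keeps the units as full as the optimal bill allows, with priority to low indices.

\subsection{Contextual Forecasts and Regret}

At time $t$, the LLM issues logits $d_{\tau|t}\in\mathcal D$ for $t\le\tau\le\mathcal T$. As in~\cite{wu}, the logits for time $\tau$ may be revised as $t$ advances. The last layer $g_\theta$ gives the forecast $\hat w_{\cdot|t}(\theta)\coloneqq(g_\theta(d_{\tau|t}))_{\tau=t}^{\mathcal T}$.

\begin{assumption}\label{asp:layer}
The parameter set is $\Theta\subseteq\mathbb R^q$. The map $g_\theta(d)$ is affine in $\theta$, and $|g_\theta(d)|\le W$ on $\Theta\times\mathcal D$.
\end{assumption}

We use the distance $\|\theta-\theta'\|\coloneqq\sup_d|g_\theta(d)-g_{\theta'}(d)|$. After identifying parameters at distance zero, $\Theta$ is a set of diameter at most $2W$ in a normed space of dimension at most $q$. By the usual volume argument, a subset of diameter $\delta$ has an $\varepsilon$-net of size at most $(1+2\delta/\varepsilon)^q$.

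A fixed parameter generates the \emph{shadow trajectory}
\begin{equation}\label{eq:shadow}
x_0(\theta)=x_0,\qquad x_{t+1}(\theta)=\pi_t\big(x_t(\theta),\hat w_{\cdot|t}(\theta)\big).
\end{equation}
Its total charges are $a_t(\theta)$, its stage costs are $\ell_t(\theta)\coloneqq p_t(a_t(\theta)-w_t)_+$, and its bill is $J(\theta)$.

A \emph{controller} chooses $x_{t+1}$ subject to~\eqref{eq:limits}, possibly at random, using $w_0,\ldots,w_{t-1}$ and the logits issued up to time $t$. It knows the plant, the prices, the rule, the layer and $T$. A \emph{tuner} is a controller that chooses $\theta_t\in\Theta$ and applies $x_{t+1}=\pi_t(x_t,\hat w_{\cdot|t}(\theta_t))$. The architecture of~\cite{wu} is a tuner, whatever its update law. For a sequence of logits and disturbances fixed in advance, the regret is
\begin{equation}
\Reg\coloneqq\Ex[J]-\inf_{\theta\in\Theta}J(\theta).
\end{equation}
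Put $S\coloneqq\bar pE$. Since $|a_t|\le E$, any two stage costs at time $t$ differ by at most $2S$, and so $\Reg\le2ST$.

\section{Shadow Trajectories for Energy Management}

Both upper bounds use Algorithm~\ref{alg:main}, an instance of the reduction in~\cite{gvw,emek,xu}. It maintains distributions $\mu_t$ on a finite set $\Theta_0\subseteq\Theta$, computed from $\ell_0,\ldots,\ell_{t-1}$. We write $\TV$ for total variation distance and $\Pi_{\mathcal X}$ for coordinatewise clipping to $\mathcal X$.

\subsection{Tuning and Replay}

\begin{algorithm}[h]
\small
\caption{Following a shadow trajectory}\label{alg:main}
\For{$t=0,\ldots,T-1$}{
\textbf{Draw} $\theta_t\sim\mu_t$; for $t\ge1$, couple the draws so that $\Pr(\theta_t\ne\theta_{t-1})=\TV(\mu_{t-1},\mu_t)$\\
\textbf{Get} the logits and advance~\eqref{eq:shadow} for all $\theta\in\Theta_0$\\
\textbf{Tuning mode:} $x_{t+1}\gets\pi_t(x_t,\hat w_{\cdot|t}(\theta_t))$\\
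\textbf{Replay mode:} $x_{t+1}\gets\Pi_{\mathcal X}\big(x_t+x_{t+1}(\theta_t)-x_t(\theta_t)\big)$\\
\textbf{Observe} $w_t$, evaluate $\ell_t$ on $\Theta_0$, and form $\mu_{t+1}$
}
\end{algorithm}

The algorithm runs in one of its two modes. In tuning mode it is a tuner. In replay mode it copies the battery moves of the selected shadow trajectory. Clipping only shortens a move, so replay is feasible.

\subsection{Exponential Weights}

Exponential weights on $N$ experts starts from the uniform distribution and sets $\nu_{t+1}(i)\propto\nu_t(i)e^{-\eta L_t(i)}$. Suppose the losses $L_t(i)$ of round $t$ lie in an interval of length $\rho_t$. Then $\nu_{t+1}\ge e^{-\eta\rho_t}\nu_t$, so $\TV(\nu_t,\nu_{t+1})\le\eta\rho_t$. Combined with the standard analysis by Hoeffding's lemma~\cite[Sec.~2.2]{cbl}, this gives
\begin{multline}\label{eq:hedge}
\sum_t\big[\Ex_{\nu_t}L_t+S\,\TV(\nu_t,\nu_{t+1})\big]-\min_i\sum_tL_t(i)\\
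\le\frac{\ln N}{\eta}+\eta\sum_t\Big(\frac{\rho_t^2}{8}+S\rho_t\Big).
\end{multline}
For two units we run exponential weights on a fine net of $\Theta$. For one unit we run it at every node of a tree of nested cells.

\section{Theoretical Guarantee}

The number of units enters through the following lemma. Define
\[
\|x\|_*\coloneqq\max_{I\subseteq\{1,\ldots,n\}}\Big|\sum_{i\in I}x^{(i)}\Big| .
\]
For $n=2$, the unit ball of this norm is a hexagon.

\begin{lemma}\label{lem:flow}
Let $\pi$ be a separable rule.
\begin{enumerate}
\item[(i)] For every $n$, the rule is continuous.
\item[(ii)] If $n\le2$, then
\[
\|\pi_t(x,\hat w)-\pi_t(x',\hat w')\|_*\le\|x-x'\|_*+\|\hat w-\hat w'\|_1 .
\]
\item[(iii)] If $n=1$ and $x\ge x'$, then
\[
0\le\pi_t(x,\hat w)-\pi_t(x',\hat w)\le x-x'.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A plan is a signed flow in the following network. There is a grid node $G$ and, for $t\le\tau\le\mathcal T$, a bus node $b_\tau$ and unit nodes $(i,\tau)$. The arc $G\to b_\tau$ carries the grid exchange. The arc $b_\tau\to(i,\tau)$ carries the move of unit $i$. The storage arc $(i,\tau)\to(i,\tau+1)$ carries $x^{(i)}_{\tau+1}$, where $(i,\mathcal T+1)$ means $G$. The supplies are $x^{(i)}$ at $(i,t)$, $\hat w_\tau$ at $b_\tau$, and the balancing amount at $G$. The constraints~\eqref{eq:limits} bound individual arc flows, and every objective is a sum of convex functions of individual arc flows.

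Let $f$ and $f'$ be the selected flows for $(x,\hat w)$ and $(x',\hat w')$. By flow decomposition~\cite[Sec.~3.5]{amo}, $f-f'$ is a positive combination of simple paths and cycles that traverse each arc in the direction given by the sign of $f-f'$. Each path runs from a node with positive supply difference to a node with negative supply difference. The total weight of the paths is the sum of the positive supply differences.

There are no cycles in the decomposition. Suppose $c$ is a cycle term. Then $f-c$ and $f'+c$ lie arcwise between $f$ and $f'$, so they are feasible for their respective problems. By convexity, every objective $\phi$ satisfies
\[
\phi(f-c)+\phi(f'+c)\le\phi(f)+\phi(f').
\]
Taking the objectives in order shows that both new flows are optimal at every stage, which contradicts uniqueness.

Hence no arc flow changes by more than the total path weight, which is at most $\|x-x'\|_1+\|\hat w-\hat w'\|_1$. This proves (i).

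For (ii), it suffices to change either the state alone or one entry of the forecast alone. In the first case, the total weight is $\|x-x'\|_*$ and all endpoints lie among $G$ and the nodes $(i,t)$. In the second case, the total weight is the size of the change and $G$ is an endpoint of every path. A path of unit weight changes each $x^{(i)}_{t+1}$ by at most one. It remains to show, for $n=2$, that it changes their sum by at most one.

The set $U=\{b_t,(1,t),(2,t)\}$ has exactly three boundary arcs: two storage arcs and $G\to b_t$. Suppose a path crosses both storage arcs in the same direction. Between these crossings it must cross the boundary in the opposite direction, by the third arc. So $G$ is an interior vertex of the path, and is not an endpoint. Since the path crosses the boundary three times, one of its endpoints lies outside $U$. This is impossible in both cases.

For (iii), all paths start at $(1,t)$ and their total weight is $x-x'$. Such a path can use the storage arc at $(1,t)$ only in the forward direction.
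\end{proof}

With three units, a path can leave $U$ through one unit, return through a second, and leave again through the third. Section~\ref{sec:three} shows that MPC does this.

\paragraph{Attainable Regret}
We first bound the cost of switching between shadow trajectories.

\begin{lemma}\label{lem:switch}
Algorithm~\ref{alg:main} satisfies
\[
\Ex[J]\le\sum_{t\in[T]}\big[\Ex_{\mu_t}\ell_t+S\,\TV(\mu_t,\mu_{t+1})\big]
\]
in replay mode for every plant and rule, and in tuning mode when $n=1$ and the rule is separable.
\end{lemma}

\begin{proof}
Consider a maximal stretch of time on which $\theta_t=\theta$, and let $e_t=x_t-x_t(\theta)$. Each coordinate of $e_{t+1}$ lies between zero and the same coordinate of $e_t$. In replay mode this follows from $x_{t+1}=\Pi_{\mathcal X}(x_{t+1}(\theta)+e_t)$, and in tuning mode from Lemma~\ref{lem:flow}(iii). Summing over the stretch,
\[
\sum_t|a_t-a_t(\theta)|\le\sum_t\|e_{t+1}-e_t\|_1\le E .
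\]
The error is zero on the first stretch. Each switch therefore adds at most $S$ to $\sum_t\ell_t(\theta_t)$.
\end{proof}

Applying~\eqref{eq:hedge} with $\rho_t=2S$ and the best $\eta$ gives the known rate for finite classes. For any $n$, replay achieves
\begin{equation}\label{eq:finite}
\Ex[J]-\min_{\theta\in\Theta_0}J(\theta)\le S\sqrt{10\,T\ln|\Theta_0|}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asp:layer} hold and let the rule be separable.
\begin{enumerate}
\item[(a)] If $n=1$, some tuner guarantees
\[
\Reg\le74\,\bar p\sqrt{q\,kWE\,T}.
\]
\item[(b)] If $n=2$, some controller guarantees
\[
\Reg\le\bar pE\Big(1+\sqrt{10\,qT\ln(1+4kWT^2/E)}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (b), let $\|\theta-\theta'\|\le\varepsilon$. Lemma~\ref{lem:flow}(ii) gives $\|x_t(\theta)-x_t(\theta')\|_*\le tk\varepsilon$. Hence $|a_t(\theta)-a_t(\theta')|\le(2t+1)k\varepsilon$, and
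\[
|J(\theta)-J(\theta')|\le\bar pkT^2\varepsilon .
\]
Take $\varepsilon=E/(kT^2)$, let $\Theta_0$ be an $\varepsilon$-net of size at most $(1+4W/\varepsilon)^q$, and apply~\eqref{eq:finite}.

For (a), let $C\subseteq\Theta$ be nonempty with diameter at most $\delta$, and define $\omega_t(C)\coloneqq\sup_C\ell_t-\inf_C\ell_t$. We claim that
\begin{equation}\label{eq:osc}
\sum_{t\in[T]}\omega_t(C)\le4\bar pk\delta T .
\end{equation}
Let $[\alpha_t,\beta_t]$ be the smallest closed interval containing $\{x_t(\theta):\theta\in C\}$, and let $\lambda_t$ be its length. Fix $\theta^\circ\in C$ and put $f=\pi_t(\cdot,\hat w_{\cdot|t}(\theta^\circ))$. By Lemma~\ref{lem:flow}, both $f(x)$ and $x-f(x)$ are nondecreasing, and $|x_{t+1}(\theta)-f(x_t(\theta))|\le k\delta$ on $C$. Therefore
\begin{align*}
\lambda_{t+1}&\le f(\beta_t)-f(\alpha_t)+2k\delta,\\
\sup_Ca_t-\inf_Ca_t&\le\lambda_t-\big(f(\beta_t)-f(\alpha_t)\big)+2k\delta .
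\end{align*}
Adding these gives $\omega_t(C)\le\bar p(\lambda_t-\lambda_{t+1}+4k\delta)$. Since $\lambda_0=0$, summation proves~\eqref{eq:osc}. Appendix~\ref{app:chain} derives (a) from~\eqref{eq:osc} by chaining.
\end{proof}

\paragraph{Unavoidable Regret}
Our lower bounds use a layer of the kind used in~\cite{wu}, whose input is a probability vector over discrete levels. There are $q+2$ levels, labelled $-,+,1,\ldots,q$, and
\begin{equation}\label{eq:layer}
g_\theta(d)=W\Big(d_+-d_-+\sum_{i=1}^q\theta^{(i)}d_i\Big),\quad\Theta=[-1,1]^q,
\end{equation}
with $W=r$. Suitable logits produce any forecast $\alpha+\beta\theta^{(i)}$ with $\beta\ge0$ and $|\alpha|+\beta\le W$. Each lower bound below means that, for every controller or tuner, some sequence of logits and disturbances forces the stated regret.

\begin{theorem}\label{thm:lower}
Consider the layer~\eqref{eq:layer}, the merit order, the tariff $p_t\equiv1$ and any $k\ge2$. Let all units start full and have $r_i=1$.
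\begin{enumerate}
\item[(a)] For one unit of capacity $1$ and $T\ge2q$, every controller has $\Reg\ge\sqrt{qT}/16-1/2$.
\item[(b)] For two units of capacities $(1,2)$, every controller has $\Reg\ge c\sqrt{qT\ln T}$ whenever $q\le\sqrt T$ and $T\ge T_0$. Here $c>0$ and $T_0$ are absolute constants.
\item[(c)] For the same two units, every tuner has $\Reg\ge(T-2)/4$, even if $q=1$.
\item[(d)] For three units of capacities $(3,1,3)$, every controller has $\Reg\ge T/40-4$, even if $q=1$.
\end{enumerate}
\end{theorem}

By~\eqref{eq:finite}, the comparator in (d) must use a number of bits proportional to $T$. The obstruction is also present at lower precision: $2^B$ equally spaced values of one weight are, up to a constant, as hard to compete with as $2^B$ unrelated policies.

\begin{corollary}\label{cor:bits}
In Theorem~\ref{thm:lower}(d), restrict the weight to $\{-1+j2^{1-B}:0\le j<2^B\}$, where $1\le B\le T/10$. Then the minimax regret over controllers lies between $\sqrt{BT}/72-7/2$ and $19\sqrt{BT}$.
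\end{corollary}

One might hope to avoid (d) by sharing the load among the units more carefully. The next theorem, proved in Appendix~\ref{app:robust}, rules this out for continuous rules. By Lemma~\ref{lem:flow}(i), it covers all separable rules.

\begin{theorem}\label{thm:robust}
There is a three-unit plant and a periodic tariff with values in $[1,3]$ with the following property. For every $k\ge361$, every continuous dispatch rule, and the layer~\eqref{eq:layer} with $q=1$, every controller has $\Reg\ge T/1440-282$.
\end{theorem}

\section{Hard Instances}\label{sec:hard}

We now prove Theorem~\ref{thm:lower}. A general controller is free to ignore the forecasts, so we must prevent it from gaining by doing so. The following disturbances make the expected price of charging constant, so that all controllers have nearly the same expected bill.

\begin{lemma}\label{lem:noise}
Assume $W\ge r$ and $p_t\ge1$ for all $t$. Let $\mathcal Q$ be a fixed set of \emph{test times} at which $p_t=1$, and let $(\sigma_t)_{t\in\mathcal Q}$ be independent fair signs. Suppose that the logits issued at each time are functions of the signs at earlier times, and that $\theta^\star\in\Theta$ is a function of all the signs. Then, for every controller, some sequence gives
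\[
\Reg\ge\frac12\sum_{t\in\mathcal Q}\Ex\big[\sigma_ta_t(\theta^\star)\big]-\frac E2 .
\]
\end{lemma}

\begin{proof}
Let $\xi_t$ be independent Bernoulli variables with means $1/(2p_t)$, where $\xi_t=(1-\sigma_t)/2$ for $t\in\mathcal Q$. Set $w_t=r(1-2\xi_t)$. Since $|a_t|\le r$, the stage cost is $p_t\xi_t(a_t+r)$. A controller's $a_t$ is independent of $\xi_t$, so its expected bill is $\frac12(\Ex s_T-s_0+rT)$.

For $t\notin\mathcal Q$, the charge $a_t(\theta^\star)$ is also independent of $\xi_t$. Hence
\[
\Ex J(\theta^\star)=\frac{\Ex s_T(\theta^\star)-s_0+rT}2-\frac12\sum_{t\in\mathcal Q}\Ex[\sigma_ta_t(\theta^\star)].
\]
Subtract, use $s_T-s_T(\theta^\star)\ge-E$, and choose a realization whose regret is at least the average.
\end{proof}

A sum $\Sigma$ of $h$ fair signs has $\Ex\Sigma^2=h$ and $\Ex\Sigma^4\le3h^2$. H\"older's inequality gives $\Ex|\Sigma|\ge\sqrt{h/3}$, and so
\begin{equation}\label{eq:walk}
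\Ex\,\Sigma_+\ge\sqrt h/4 .
\end{equation}

For the rest of this section we work in the setting of Theorem~\ref{thm:lower}. Write $\fc vb$ for the forecast $(v,-b,0,\ldots,0)$, where $b\ge0$. Among plans that move from $x$ to $y$ in the first step, the least planned bill is
\begin{equation}\label{eq:twostep}
\Big(\sum_i(y_i-x^{(i)})-v\Big)_++\Big(b-\sum_i\min(y_i,1)\Big)_+ .
\end{equation}
The merit order picks the lexicographically largest reachable minimizer. In particular, $\fc n0$ charges every unit as far as possible, and $\fc{-n}0$ discharges every unit as far as possible. We never use $b>0$ at time $T-1$, so truncation of the window has no effect. Steps left over after a construction receive zero forecasts. When only one weight is used, we write $\theta$ for $\theta^{(1)}$.

\subsection{Instance 1: One Unit}

From the full state, the forecast $\fc{(\theta^{(i)}-1)/2}0$ leads to the level $(1+\theta^{(i)})/2$. Then $\fc10$ refills the unit, with total charge $(1-\theta^{(i)})/2$. For each $i$, repeat this pair $h=\lfloor T/(2q)\rfloor\ge T/(4q)$ times, with the refills as test times.

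Let the $i$th weight of $\theta^\star$ be $-1$ if the sum of its $h$ signs is positive, and $1$ otherwise. Lemma~\ref{lem:noise} and~\eqref{eq:walk} give $\Reg\ge q\sqrt h/8-1/2$, which proves (a).

\subsection{Instance 2: Two Units}

\textbf{A lasting memory.} Start from $(1,1+z)$ with $z\in[0,1]$. Under the forecast $\fc{-2}1$, the function~\eqref{eq:twostep} is
\[
y_1+y_2-z+\big(1-y_1-\min(y_2,1)\big)_+
\]
on $[0,1]\times[z,2]$. It is minimal exactly when $y_1+y_2\le1$. Hence
\begin{equation}\label{eq:read}
(1,1+z)\xrightarrow{\fc{-2}1}(1-z,z)\xrightarrow{\fc20}(1,1+z).
\end{equation}
The total charges in this cycle are $-(1+z)$ and $1+z$. Thus $z$ affects the grid exchange in every cycle and is never used up. By Lemma~\ref{lem:flow}(iii), a single unit cannot do this.

\textbf{Tuners.} At time $0$, issue $\fc{(\theta-1)/2}0$. This leads to $(1,1+z)$ with $z=(1+\theta)/2$. Then run~\eqref{eq:read} $h=\lfloor(T-1)/2\rfloor$ times. These later forecasts do not depend on the weight, so a tuner keeps the value of $z$ that it chose at time $0$.

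Consider two disturbance sequences. The first equals $-2$ on the first step of each cycle and $2$ elsewhere, which gives the bill $h(1-z)$. The second equals $-2$ on the second step of each cycle and $2$ elsewhere, which gives the bill $h(3+z)$. The law of the tuner's $z$ is the same in both cases, and its regrets are $h(1-\Ex z)$ and $h\,\Ex z$. One of them is at least $h/2$, which proves (c).

\textbf{General controllers.} We store successive digits of the weight in $z$, and test each digit on a block of random signs. Testing in blocks is the device of Ben-David et al.~\cite{bpss}.

Consider a state of the form $(\min(s,1),(s-1)_+)$ with $s\in[0,3]$. By~\eqref{eq:twostep}, a forecast $\fc v0$ with $|v|\le1$ preserves this form and replaces $s$ by $s+v$ clipped to $[0,3]$. Let
\[
B=\lfloor\tfrac14\log_3T\rfloor,\quad m=6\cdot3^B,\quad h=\lfloor T/(4qB)\rfloor .
\]
For each weight $i$ we run $B$ phases and maintain an interval, initially $[-1,1]$. If its midpoint is $\chi$, the phase consists of:
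\begin{enumerate}
\item $m$ steps with forecast $\fc{(\theta^{(i)}-\chi)/2}0$;
\item one step with forecast $\fc20$;
\item $h$ cycles~\eqref{eq:read}, whose second steps are test times.
\end{enumerate}
Let $\Sigma$ be the sum of the signs of the phase. Replace the interval by its right third if $\Sigma>0$, and by its left third otherwise. Each weight of $\theta^\star$ is the midpoint of its final interval.

In every phase, the relevant weight of $\theta^\star$ is at distance at least $3^{-B}$ from $\chi$, and it exceeds $\chi$ exactly when $\Sigma>0$. The first $m$ steps therefore drive its shadow trajectory to $(1,2)$ if $\Sigma>0$, and to $(0,0)$ otherwise. The next step gives $(1,1+z)$ with $z=\mathbf 1\{\Sigma>0\}$. The cycles return to this state, which has the form needed for the next phase. Each phase thus contributes $\Ex[\Sigma(1+z)]=\Ex\,\Sigma_+$ to the sum in Lemma~\ref{lem:noise}.

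For large $T$ and $q\le\sqrt T$, we have $qB(m+1)\le T/2$ and $h\ge T/(8qB)$. So the phases fit into $T$ steps, and
\[
\Reg\ge\frac{qB\sqrt h}8-\frac32\ge\frac{\sqrt{qBT}}{23}-\frac32 .
\]
This proves (b).

\subsection{Instance 3: Three Units}\label{sec:three}

At time $0$, the forecast $\fc{(\theta-1)/2}0$ leads to $(3,1,2+z)$ with $z=(1+\theta)/2$. From any such state with $z\in[0,1]$, we run the following five steps. Step~3 is a test time with sign $\sigma$, and $\epsilon\coloneqq(1+\sigma)/2$.

\begin{center}
\begin{tabular}{ccl}
\toprule
Step & Forecast & Next state\\
\midrule
1 & $\fc{-3}0$ & $(2,\ 0,\ 1+z)$\\
2 & $\fc{-1}2$ & $(1+z,\ 1-z,\ z)$\\
3 & $\fc30$ & $(2+z,\ 1,\ 1+z)$\\
4 & $\fc10$ & $(3,\ 1,\ 1+2z)$\\
5 & $\fc{1-\epsilon}0$ & $(3,\ 1,\ 2+2z-\epsilon)$\\
\bottomrule
\end{tabular}
\end{center}

Steps 1 and 3 discharge and charge as far as possible. In step~2, the reachable box is $[1,3]\times[0,1]\times[z,2+z]$, and~\eqref{eq:twostep} vanishes exactly when
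\[
y_1+y_2+y_3\le2+z\quad\text{and}\quad y_2+\min(y_3,1)\ge1 .
\]
The largest possible $y_1$ is $1+z$. It forces $y_2+y_3=1$, and then the largest $y_2$ is $1-z$. This step maps the state difference $(0,0,1)$ to $(1,-1,1)$, doubling the norm $\|\cdot\|_*$.

In steps 4 and 5, units 1 and 2 end full and unit 3 receives the remaining surplus. The last row is valid provided that $2z-\epsilon\in[0,1]$.

The cycle therefore implements the doubling map $z\mapsto2z-\epsilon$. Run $h=\lfloor(T-1)/5\rfloor$ cycles, with signs $\sigma_j$ and digits $\epsilon_j$, and put
\begin{equation}\label{eq:digits}
z_j\coloneqq\sum_{i=j}^h\epsilon_i\,2^{-(i-j+1)},\qquad\theta^\star\coloneqq2z_1-1 .
\end{equation}
Then $z_{j+1}=2z_j-\epsilon_j\in[0,1]$, so the shadow trajectory of $\theta^\star$ enters cycle $j$ with $z=z_j$. Its total charge at the test time is $2+z_j$, and $\Ex[\sigma_j(2+z_j)]=1/4$. Lemma~\ref{lem:noise} gives $\Reg\ge h/8-7/2\ge T/40-4$, which proves (d).

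\begin{remark}
Enlarging $\Theta$ can only lower the benchmark. The bounds for general controllers therefore persist when the weights of the levels $\pm$ and a bias are also tunable. Part (c) does use that these two levels have fixed weights.
\end{remark}

\begin{remark}
In Lemma~\ref{lem:noise}, the context says nothing about the coming disturbances. Part (d) thus shows that, through three batteries, a single weight can fit pure noise in hindsight and gain a constant amount per step. It shows that the benchmark is unattainable, and does not say that MPC performs badly among causal controllers.
\end{remark}

\section{Conclusion}

Under the electricity bill, the best last layer in hindsight can be matched by retuning when there is one battery, and by replaying simulated moves when there are two. With three batteries it cannot be matched in general. The rates in Table~\ref{tab:rates} are tight in $T$ and $q$.

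Several questions remain. Our algorithms take time polynomial in $T$ for fixed $q$, but exponential in $q$. The upper bounds use lossless storage, and we have not determined the optimal dependence on $k$. The two-unit lower bounds are proved for the merit order only. Finally, the constructions use revised forecasts, and we do not know whether the thresholds change when context, once issued, is never revised.

\appendices

\section{Proof of Theorem~\ref{thm:upper}(a)}\label{app:chain}

Chaining of exponential weights goes back to~\cite{cbl99}. Here the oscillation bound~\eqref{eq:osc} holds only after summing over time, and switches are costly. We handle both points by including each node's switching cost in the loss that it reports to its parent.

Let $\Lambda\coloneqq8\bar pkWT$. We prove that $\Reg\le26\sqrt{qS\Lambda}$, which suffices because $26\sqrt8<74$. If $\Lambda<16qS$, then by~\eqref{eq:osc} any fixed parameter has regret at most $\Lambda\le4\sqrt{qS\Lambda}$. Otherwise, let $H\ge0$ be the largest integer with $2^H\le\Lambda/(16qS)$.

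\textit{The tree.} The root is $\Theta$, at level $0$. A cell at level $j$ has diameter at most $2W2^{-j}$. For $j<H$, use a net of radius $W2^{-j-1}$ to partition it into at most $9^q$ nonempty cells of level $j+1$. By~\eqref{eq:osc}, every cell $C$ at level $j$ satisfies
\begin{equation}\label{eq:cell}
\sum_t\omega_t(C)\le\Lambda2^{-j}.
\end{equation}
Let $\Theta_0$ contain one representative of each leaf.

For a leaf $C$, let $L_t(C)$ be the stage cost of its representative, and let $\mu^C_t$ be the point mass there. An inner cell $C$ at level $j$ runs exponential weights $\nu^C_t$ over its children $C'$, with losses $L_t(C')$ and rate $\eta_j\coloneqq2^{j/2}\sqrt{q/(S\Lambda)}$. It defines
\begin{align*}
\mu_t^C&\coloneqq\sum_{C'}\nu_t^C(C')\,\mu_t^{C'},\\
L_t(C)&\coloneqq\sum_{C'}\nu_t^C(C')\,L_t(C')+S\,\TV(\nu^C_t,\nu^C_{t+1}).
\end{align*}
The losses $L_t$ are computed from the leaves upward once $w_t$ is known. We have
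\[
\TV(\mu^C_t,\mu^C_{t+1})\le\Ex_{\nu_t^C}\TV(\mu^{C'}_t,\mu^{C'}_{t+1})+\TV(\nu^C_t,\nu^C_{t+1}),
\]
so induction gives $\Ex_{\mu_t^C}\ell_t+S\,\TV(\mu_t^C,\mu_{t+1}^C)\le L_t(C)$. Run Algorithm~\ref{alg:main} in tuning mode with $\mu_t=\mu_t^\Theta$. By Lemma~\ref{lem:switch}, $\Ex[J]\le\sum_tL_t(\Theta)$.

\textit{The range of the losses.} Let $\kappa_j\coloneqq\prod_{i=j}^{H-1}(1+S\eta_i)$. Since
\[
S\sum_{i<H}\eta_i\le\sqrt{\frac{qS}\Lambda}\,\frac{2^{H/2}}{\sqrt2-1}\le\frac1{4(\sqrt2-1)}<\ln2,
\]
we have $1\le\kappa_j\le2$. We claim that every cell at level $j$ satisfies
\[
0\le L_t(C)-\inf_C\ell_t\le\kappa_j\,\omega_t(C).
\]
This holds at the leaves. If it holds for the children $C'$ of $C$, then
\begin{align*}
\inf_C\ell_t\le L_t(C')&\le\sup_{C'}\ell_t+(\kappa_{j+1}-1)\,\omega_t(C')\\
&\le\inf_C\ell_t+\kappa_{j+1}\,\omega_t(C).
\end{align*}
So the children's losses lie in an interval of length $\rho_t=\kappa_{j+1}\omega_t(C)$. The switching term in $L_t(C)$ is at most $S\eta_j\rho_t$, and the claim follows.

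\textit{Summation.} Since $\rho_t\le2\omega_t(C)$ and $\omega_t(C)\le2S$, we have $\rho_t^2/8+S\rho_t\le3S\omega_t(C)$. By~\eqref{eq:hedge} and~\eqref{eq:cell}, every child $C'$ of $C$ satisfies
\begin{align*}
\sum_t\big(L_t(C)-L_t(C')\big)&\le\frac{q\ln9}{\eta_j}+3S\eta_j\Lambda2^{-j}\\
&=(3+\ln9)\,2^{-j/2}\sqrt{qS\Lambda}.
\end{align*}
Along the chain of cells containing a given $\theta$, these terms sum to at most $18\sqrt{qS\Lambda}$. By~\eqref{eq:cell}, the bill of the representative of its leaf exceeds $J(\theta)$ by at most $\Lambda2^{-H}\le32qS\le8\sqrt{qS\Lambda}$. Adding the two bounds completes the proof.\hfill$\square$

\section{Proof of Corollary~\ref{cor:bits}}

The upper bound is~\eqref{eq:finite} with $S=7$. For the lower bound, we use a cycle that tests $z$ without changing it:
\begin{align*}
(3,1,2+z)&\xrightarrow{\fc{-3}0}(2,0,1+z)\xrightarrow{\fc{-3}2}(1,1-z,z)\\
&\xrightarrow{\fc30}(2,1,1+z)\xrightarrow{\fc30}(3,1,2+z).
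\end{align*}
In its second step, \eqref{eq:twostep} is minimal exactly when $y_1=1$ and $y_2+y_3\le1$, which gives the stated move. Its third step has total charge $2+z$ and is a test time.

After the initial step of Section~\ref{sec:three}, run $B$ phases. Phase $j$ consists of $h=\lfloor T/(10B)\rfloor$ of these cycles, with sign sum $\Sigma_j$, followed by one doubling cycle with $\epsilon_j=\mathbf 1\{\Sigma_j>0\}$ and no test time. This uses $1+B(4h+5)\le T$ steps.

Define $z_j$ and $\theta^\star$ as in~\eqref{eq:digits}, with $B$ digits. Then $\theta^\star$ lies on the grid, and $\Ex[\Sigma_j(2+z_j)]=\frac12\Ex(\Sigma_j)_+$. Since $h\ge T/(20B)$, Lemma~\ref{lem:noise} and~\eqref{eq:walk} give $\Reg\ge B\sqrt h/16-7/2\ge\sqrt{BT}/72-7/2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

We build an expanding cycle in which all but two moves are uniquely optimal. The two remaining moves leave the rule too little freedom to undo the expansion.

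The plant has capacities $(80,120,360)$, power limits $(80,1,1)$ and initial state $(0,30,220)$. Thus $E=560$ and $W=r=82$. A \emph{day} has $720$ steps. The price is $1$ at step $0$ of each day, and $3-j/720$ at step $j$ for $1\le j\le719$. Call a state \emph{central} if $2\le x^{(2)}\le119$ and $121\le x^{(3)}\le359$.

Write $(v;c,m)$ for the forecast that equals $v$ now, $-c$ at each of the next $m$ steps, and zero afterwards. The steps with zero forecast can be ignored, because idling there is free.

\begin{lemma}\label{lem:moves}
Suppose that the window contains at least $361$ steps. Under any dispatch rule, the next state $y$ and the move $\Delta=y-x$ satisfy the following.
\begin{enumerate}
\item[(i)] $\mathrm{Up}\coloneqq(82;82,360)$ gives $y_i=\min(x^{(i)}+r_i,E_i)$, and $\mathrm{Down}\coloneqq(-82;0,0)$ gives $y_i=(x^{(i)}-r_i)_+$.
\item[(ii)] Let $x$ be central, let $v\in[0,2]$, and let the step of the day be between $1$ and $359$. Then $\mathrm{Shift}(v)\coloneqq(v;82,360)$ gives $\Delta_1+\Delta_2+\Delta_3=v$ and
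\[
\Delta_1=\min(80-x^{(1)},v+2),\quad\Delta_2=\min(1,v+1-\Delta_1).
\]
\item[(iii)] At step $0$ of a day, consider $\mathrm{Buy}(b,m)\coloneqq(-82;b/m,m)$ with $1\le m\le360$. Put
\[
Y(y)\coloneqq\sum_i\min(y_i,mr_i),\quad Z(y)\coloneqq\sum_i(y_i-mr_i)_+ .
\]
If some reachable state has $Y=b$ and minimizes $Z$ among all reachable states, then $y$ has both properties.
\end{enumerate}
\end{lemma}

\begin{proof}
A forecast of $82$ makes a step free. A forecast of $-82$ makes its cost linear, equal to $p_\tau(a_\tau+82)$.

(i) Under Down, the least planned bill is strictly increasing in each $y_i$. Under Up, suppose that $y_i<\min(x^{(i)}+r_i,E_i)$. Since $y_i<360r_i$, there is a first step among the next $360$ at which unit $i$ does not discharge at full power. Its level is at most $y_i$ until then. Charging slightly more now and releasing that amount at this step is feasible and strictly lowers the bill.

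(ii) The prices $p_t>p_{t+1}>\cdots>p_{t+360}$ are positive. By summation by parts, the bill for a given $y$ is increasing in the levels reached after each of the next $360$ steps. It is therefore optimal to discharge every unit at full power from time $t+1$ until it is empty. Up to a constant, the least planned bill is
\[
p_t\Big(\sum_i\Delta_i-v\Big)_+-\sum_iV_i(y_i),
\]
where $V_i$ has slope $p_{t+l}$ on $((l-1)r_i,lr_i)$.

From a central state, the reachable levels satisfy $y_1\in[0,80]$, $y_2\in[1,120]$ and $y_3\in[120,360]$. On these ranges, $p_t$ exceeds the slope of $V_1$, which exceeds all slopes of $V_2$. These exceed all slopes of $V_3$, which are positive.

If the total move exceeds $v$, reducing a positive move lowers the bill. If it is below $v\le2$, some move can be increased, which also lowers the bill. So the total is $v$. Shifting energy to a unit of lower index lowers the bill as well, so $\Delta_1$ and then $\Delta_2$ are as large as possible.

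(iii) Over the next $m$ steps, the units can release at most $Y(y)$, and all prices exceed $2$. These steps therefore cost at least $2(b-Y)_+$. They cost nothing if $Y\ge b$ and the units discharge at constant rates. Up to a constant, the current step costs $\sum_iy_i=Y+Z$. The planned bill is thus at least a constant plus $|Y-b|+Z$, and this is attained when $Y=b$.
\end{proof}

From a central state, the pair (Up, Down) empties unit 1 and leaves units 2 and 3 unchanged. Each day below uses an even number of steps and ends in a central state. We fill the rest of the day with such pairs.

\textit{Initial day.} Apply Up, then $\mathrm{Shift}(1+\theta)$ thirty times, then Down. Each Shift has $\Delta=(0,1,\theta)$, so the day ends at $(0,60,220+30\theta)$.

We next describe a two-day cycle that starts from $(0,60,220+z)$ with $|z|\le30$.

\textit{First day.} Apply $\mathrm{Buy}(321,360)$. This step is a test time, with sign $\sigma$. Here $Y=\sum_iy_i$ and $Z=0$, and $Y=321$ is reached by charging unit 1 alone. By Lemma~\ref{lem:moves}(iii), the total charge is
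\begin{equation}\label{eq:testcharge}
a_t=41-z .
\end{equation}
Units 2 and 3 move by at most one. Hence $y_3=220+\zeta$ with $|\zeta-z|\le1$, and $y_1\ge9$.

Now apply $\mathrm{Shift}(0)$ $39$ times. Throughout these $40$ steps, $x^{(2)}\in[20,100]$ and $x^{(3)}\in[150,290]$, so the state is central. Each Shift preserves the total, has $\Delta_3=-1$, and adds $2$ to unit 1 or fills it. The result is $(80,60-\zeta,181+\zeta)$, and the day ends at $(0,60-\zeta,181+\zeta)$.

\textit{Second day.} Apply $\mathrm{Buy}(220,120)$. Here $Y=y_1+y_2+120$ and $Z=y_3-120$. The reachable state $(40+\zeta,60-\zeta,180+\zeta)$ has $Y=220$ and minimizes $Z$. So the next state is
\[
(40+\zeta-\chi,\ 60-\zeta+\chi,\ 180+\zeta),\qquad|\chi|\le1 .
\]
Unit 1 now lacks $40-\zeta+\chi\le72$.

Apply $\mathrm{Shift}(2)$ $20$ times. Throughout these $21$ steps, $x^{(2)}\in[8,112]$ and $x^{(3)}\in[129,233]$, so the state is central. Each Shift adds $4$ to unit 1 or fills it, so unit 1 ends full. By Lemma~\ref{lem:moves}(ii), each Shift also satisfies
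\[
\Delta_2+\Delta_3=2-\Delta_1,\qquad\Delta_2-\Delta_3=\min(\Delta_1,4-\Delta_1).
\]
The last quantity lies in $[0,2]$ and is nonzero in at most one step. So for some $\gamma\in[0,1]$, the levels after these steps are
\begin{align*}
x^{(2)}&=60-\tfrac12\zeta+\tfrac12\chi+\gamma\in[44,77],\\
x^{(3)}&=180+\tfrac32\zeta-\tfrac12\chi-\gamma=179+\tfrac32z+e,
\end{align*}
where $e\in[-2,3]$. In particular, $132\le x^{(3)}\le227$.

Finally, apply Up $101+12\sigma$ times. This fills unit 2, while unit 3 stays at or below $340$. Then apply Down $60$ times. The day has used $182+12\sigma$ steps, and it ends at $(0,60,220+z')$, where
\begin{equation}\label{eq:expand}
z'=\tfrac32z+12\sigma+e,\qquad|e|\le3 .
\end{equation}
The error $e$ depends on the rule and on the trajectory. The forecasts issued during the cycle depend only on $\sigma$, and only after the test time.

\textit{Choice of the comparator.} For $T<2880$, the theorem follows from Lemma~\ref{lem:noise} with $\mathcal Q=\emptyset$. Otherwise, run the initial day and $h=\lfloor T/1440\rfloor-1$ cycles. At least $720$ steps remain, so every window used contains at least $361$ steps.

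Fix the signs $\sigma_1,\ldots,\sigma_h$. Let $220+z_j(\theta)$ be the level of unit 3 on the shadow trajectory of $\theta$ after the initial day and $j-1$ cycles. Since the rule is continuous, each $z_j$ is continuous in $\theta$. We construct nested compact intervals $I_j$ with $z_j(I_j)=[-30,30]$, starting from $I_1=[-1,1]$.

On $I_j$, the recursion~\eqref{eq:expand} is valid. It gives $z_{j+1}\ge30$ where $z_j=30$, and $z_{j+1}\le-30$ where $z_j=-30$. By continuity, $z_{j+1}$ maps some compact subinterval $I_{j+1}$ exactly onto $[-30,30]$.

Choose $\theta^\star\in I_{h+1}$ with $z_{h+1}(\theta^\star)=0$. Solving~\eqref{eq:expand} backward gives
\[
z_j(\theta^\star)=-\sum_{i=j}^h\big(\tfrac23\big)^{i-j+1}(12\sigma_i+e_i).
\]
The errors contribute at most $6$ in absolute value. Averaging over the signs, the test charge~\eqref{eq:testcharge} therefore satisfies
\[
\Ex\big[\sigma_j\big(41-z_j(\theta^\star)\big)\big]\ge8-6=2 .
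\]
Lemma~\ref{lem:noise} now gives $\Reg\ge h-280\ge T/1440-282$.\hfill$\square$

\end{document}
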